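# A Short Proof of the Regret Bounds for Robust Satisficing Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Gaussian process (GP) optimization when an adversary perturbs each action and the learner aims to stay close to a threshold $\tau$. The main theorem of Saday, Yıldırım and Tekin bounds the lenient regret and the robust satisficing regret of their algorithm AdveRS-1. We give a short proof of this theorem that also proves the confidence and information gain bounds they import. We place the unknown function and the realized noise in a single vector, so that one Gram–Schmidt step supplies all of the linear algebra. A scalar Gaussian convolution and Ville's inequality then control the noise. We obtain the best possible constant for every regularization parameter $\lambda>0$. It is at most the stated constant $4$ when $\lambda\le 1/(\sqrt e-1)$, and the statement with constant $4$ is false for every larger $\lambda$.

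## 1 Introduction

Bayesian optimization uses a GP model to decide where to evaluate an expensive unknown function $f$. In many applications, the point that is evaluated differs from the one that was requested. Robust optimization guards against such perturbations when their size is known [2]. Robust satisficing (RS) instead fixes a target $\tau$ and prefers the action whose reward falls below $\tau$ most slowly as the perturbation grows [3].

Saday, Yıldırım and Tekin [1] bring RS to GP bandits with an adversary whose budget is unknown. Their main result [1, Theorem 3.6] bounds two regrets of the algorithm AdveRS-1. Its proof uses a separate chain of inequalities for each regret. It takes the confidence bound, which is the hardest ingredient, from [4], and the information gain identity from [5]. We shorten the entire argument, including these two ingredients.

**Related Works.** The analysis in [1] builds on [6], and its last step is the summation argument of [7], which we also use. The confidence bound has several proofs. The finite-dimensional proof of [8] mixes supermartingales over a Gaussian vector. For kernels, [5] mixes over a GP, [9] passes to the limit from finite dimensions, and [10, 11] mix likelihood ratios. The shortest proof we know, and the closest to ours, is that of Maran and Szepesvári [12, Lemma C.2]. They update the inverse covariance operator one observation at a time and check the supermartingale property with one scalar Gaussian. Our probabilistic step uses the same device.

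The inequality behind our deterministic step is the hypercircle inequality of Golomb and Weinberger [13], whose noisy form appears in, for example, [14]. Orthogonalizing the observations is the classical innovations method [15], and the recursion it yields is equivalent to the ridge regression identity of [16]. We claim none of these tools as new. Our contribution is the short proof obtained by combining them.

**Contributions.** We prove [1, Theorem 3.6] from the definitions, citing only Ville's inequality. The table compares our proof with the shortest earlier route that we know, which combines [1] and [12].

| Task | Earlier route | This paper |
|---|---|---|
| Bound the prediction error | Convert the posterior to operator form, split the error into bias and noise, and bound each | Cauchy–Schwarz for two vectors |
| Update the error radius | Rank-one update of an inverse operator | Pythagoras for one Gram–Schmidt step |
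| Relate variances to $\gamma_T$ | Rank-one determinant update, then conversion to the kernel matrix | The same Gram–Schmidt step |
| Control the noise | Scalar Gaussian and Ville's inequality | The same |
| Bound the two regrets | Two arguments, using maximizing perturbations and case distinctions | One inclusion of feasible sets |

We also determine the optimal constant in the theorem and recover the other two regret bounds of [1].

## 2 Problem Formulation

Let $k$ be a measurable kernel on $\mathcal X\subset\mathbb R^m$ with reproducing kernel Hilbert space $\mathcal H$, and let $\|f\|_{\mathcal H}\le B$. We assume $k(x,x)\le1$, which includes the unit prior variance of [1, Algorithm 1]. Distances are measured in the kernel metric $d(x,x')=\|k(\cdot,x)-k(\cdot,x')\|_{\mathcal H}$. By Cauchy–Schwarz, $f$ is $B$-Lipschitz for $d$.

In round $t$ the learner requests $\tilde x_t\in\mathcal X$. The adversary replaces it by some $x_t\in\mathcal X$ with $d(\tilde x_t,x_t)\le\epsilon_t$, where the budget $\epsilon_t$ is hidden from the learner. The learner sees $x_t$ and $y_t=f(x_t)+\eta_t$.

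The noise is conditionally $R$-subgaussian. That is, there is a filtration in which $x_t$ is $\mathcal F_{t-1}$-measurable, $\eta_t$ is $\mathcal F_t$-measurable, and

$$
\mathbb E\big[e^{\theta\eta_t}\mid\mathcal F_{t-1}\big]\le e^{\theta^2R^2/2}\qquad\text{for all }\theta\in\mathbb R. \tag{1}
$$

### 2.1 Robust Satisficing

The *fragility* of an action $x$ for a function $u:\mathcal X\to\mathbb R$ is

$$
\kappa(u,x):=\min\big\{c\ge0:\ u(x')\ge\tau-c\,d(x,x')\ \text{ for all }x'\in\mathcal X\big\}, \tag{2}
$$

with $\min\emptyset=\infty$. The feasible set is closed, so a finite fragility is itself feasible. Solving the constraints for $c$ gives the ratio formula in [1], which we will not need. Put $\kappa_\tau:=\inf_x\kappa(f,x)$. As in [1], the threshold must be attainable.

**Assumption 2.1.** There is $\hat x\in\mathcal X$ with $f(\hat x)\ge\tau$.

### 2.2 GP Regression

Fix $\lambda>0$. Write $\boldsymbol K_t=[k(x_i,x_j)]_{i,j\le t}$, $\boldsymbol k_t(x)=[k(x_i,x)]_{i\le t}$ and $\boldsymbol y_t=[y_i]_{i\le t}$. The posterior mean and variance are

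$$
\begin{aligned}
\mu_t(x)&=\boldsymbol k_t(x)^\top(\boldsymbol K_t+\lambda\boldsymbol I)^{-1}\boldsymbol y_t,\\
\sigma_t^2(x)&=k(x,x)-\boldsymbol k_t(x)^\top(\boldsymbol K_t+\lambda\boldsymbol I)^{-1}\boldsymbol k_t(x),
\end{aligned} \tag{3}
$$

with $\mu_0=0$ and $\sigma_0^2(x)=k(x,x)$. Let $D_t:=\det(\boldsymbol I+\boldsymbol K_t/\lambda)$ and $D_0:=1$. The *maximum information gain* $\gamma_T$ is the supremum of $\frac12\log D_T$ over all $x_1,\dots,x_T\in\mathcal X$, with repetitions allowed as usual.

### 2.3 Regret Measures

With $z^+=\max\{z,0\}$, the *lenient regret* and the *robust satisficing regret* are

$$
R^{l}_T:=\sum_{t=1}^T\big(\tau-f(x_t)\big)^+,\qquad
R^{rs}_T:=\sum_{t=1}^T\big(\tau-\kappa_\tau\epsilon_t-f(x_t)\big)^+ .
$$

## 3 Algorithm and Theoretical Results

**Confidence Intervals.** Fix $\zeta\in(0,1)$ and let $\bar\lambda=\max\{1,\lambda\}$. Define $\mathrm{ucb}_t:=\mu_{t-1}+\beta_t\sigma_{t-1}$, where

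$$
\beta_t:=B+\frac{R}{\sqrt\lambda}\sqrt{\log\big(\bar\lambda^{\,t-1}D_{t-1}\big)+2\log(1/\zeta)} .
$$

This is the parameter used in [1], since $\bar\lambda^{\,t}D_t=\det\big((\bar\lambda/\lambda)\boldsymbol K_t+\bar\lambda\boldsymbol I\big)$. Our analysis follows three scalar sequences:

$$
g_t:=\mu_{t-1}(x_t)-f(x_t),\qquad q_t:=1+\frac{\sigma_{t-1}^2(x_t)}{\lambda},
$$

$$
b_t:=\lambda\|f\|_{\mathcal H}^2+\sum_{i=1}^t\Big(\eta_i^2-\frac{(\eta_i-g_i)^2}{q_i}\Big).
$$

The first lemma is deterministic. It shows that the single number $b_t$ controls the error at every point.

**Lemma 3.1.** *For all $t\ge0$ and $x\in\mathcal X$,*

$$
D_t=q_1\cdots q_t\qquad\text{and}\qquad \big(f(x)-\mu_t(x)\big)^2\le\frac{b_t}{\lambda}\,\sigma_t^2(x).
$$

Each increment of $b_t$ is a quadratic in one noise variable with predictable coefficients. Bounding $b_t$ is therefore a one-dimensional calculation, and it gives the confidence bound of [4].

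**Lemma 3.2.** *With probability at least $1-\zeta$, we have $|f(x)-\mu_{t-1}(x)|\le\beta_t\sigma_{t-1}(x)$ for all $t\ge1$ and $x\in\mathcal X$.*

We denote this event by $\mathcal E$.

**Algorithm for RS-1.** In each round, AdveRS-1 requests

$$
\tilde x_t\in\arg\min_{x\in\mathcal X}\ \kappa(\mathrm{ucb}_t,x)
$$

and then updates (3) with $(x_t,y_t)$. As in [1], we assume that the minimizer exists. Ties may be broken by any measurable rule.

**Regret analysis of AdveRS-1.** Set $C_\lambda:=\sqrt{8/\log(1+1/\lambda)}$ and $\lambda_*:=1/(\sqrt e-1)\approx1.54$. Then $C_\lambda\le4$ if and only if $\lambda\le\lambda_*$.

**Theorem 3.3.** *Let $\lambda>0$ and let Assumption 2.1 hold. Against any adversary, with probability at least $1-\zeta$, AdveRS-1 satisfies, for all $T\ge1$,*

$$
R^{l}_T\le C_\lambda\beta_T\sqrt{T\gamma_T}+B\sum_{t=1}^T\epsilon_t,\qquad
R^{rs}_T\le C_\lambda\beta_T\sqrt{T\gamma_T}.
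$$

*In particular, for $\lambda\le\lambda_*$ both bounds hold with $4$ in place of $C_\lambda$.*

The bounds with constant $4$ are those of [1, Theorem 3.6]. That theorem states no restriction on $\lambda$. Its proof, however, bounds $\sum_t\log(1+\sigma_{t-1}^2(x_t))$ by $2\gamma_T$, which in general requires $\lambda\le1$. The next result shows that Theorem 3.3 recovers the stated bounds for every $\lambda$ at which they are true.

**Proposition 3.4.** *Let $\lambda>0$, $\zeta<1/2$ and $0<C<C_\lambda$. There is an instance on which, with probability at least $1/2$, both bounds of Theorem 3.3 fail when $C_\lambda$ is replaced by $C$. In particular, the constant $4$ is not valid for any $\lambda>\lambda_*$.*

## 4 Unifying the Regret Bounds

The selection rule enters our proof only through a lower bound on $\mathrm{ucb}_t(x_t)$. The same proof therefore covers AdveRS-G and AdveRS-2, the other two algorithms analyzed in [1].

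For $p\ge1$, define $\kappa_p(u,x)$ as in (2), with $[c\,d(x,x')]^p$ in place of $c\,d(x,x')$. Let $\kappa_{\tau,p}:=\inf_x\kappa_p(f,x)$. AdveRS-G minimizes $\kappa_p(\mathrm{ucb}_t,\cdot)$.

The *critical radius* $\epsilon(u,x)$ is the largest $r\in\{d(x,x'):x'\in\mathcal X\}$ such that $u\ge\tau$ on the closed ball of radius $r$ about $x$. It is $-\infty$ if no such $r$ exists. Let $\epsilon_\tau:=\max_x\epsilon(f,x)$. AdveRS-2 maximizes $\epsilon(\mathrm{ucb}_t,\cdot)$. We follow [1] in assuming that these maxima, and the minimum in AdveRS-G, are attained.

**Corollary 4.1** (cf. [1, Corollary 4.2 and Theorem 3.10]). *In the setting of Theorem 3.3, each of the following holds for all $T\ge1$ with probability at least $1-\zeta$.*

1. *If $\kappa_{\tau,p}<\infty$, then AdveRS-G satisfies $\sum_{t=1}^T\big(\tau-[\kappa_{\tau,p}\epsilon_t]^p-f(x_t)\big)^+\le C_\lambda\beta_T\sqrt{T\gamma_T}$.*
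2. *If $\epsilon_t\le\epsilon_\tau$ for all $t$, then AdveRS-2 satisfies $R_T^{rs}\le R_T^{l}\le C_\lambda\beta_T\sqrt{T\gamma_T}$.*

## 5 Conclusion

We proved the regret bounds of AdveRS-1 by following the squared length of one residual vector. A single orthogonalization gives both the confidence radius and the information gain identity, and the lenient bound follows directly from the robust satisficing bound. Our constant is optimal among bounds of this form that hold at all horizons. We make no claim that the dependence on $T$ is optimal for a given kernel.

## Appendix A: Proofs

Sections A.1–A.3 form the complete proof of Theorem 3.3.

### A.1 Proof of Lemma 3.1

Enlarge $\mathcal H$ by orthonormal vectors $e_1,e_2,\dots$ that are orthogonal to $\mathcal H$, and put

$$
\phi_x:=\frac{k(\cdot,x)}{\sqrt\lambda},\qquad a_t:=\phi_{x_t}+e_t,\qquad F_t:=\sqrt\lambda\,f+\sum_{i=1}^t\eta_ie_i .
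$$

The vectors $a_1,\dots,a_t$ have Gram matrix $\boldsymbol G=\boldsymbol I+\boldsymbol K_t/\lambda$. Let $P_t$ be the orthogonal projection onto their orthogonal complement, with $P_0$ the identity. Thus, for any vectors $v,w$,

$$
\langle P_tv,P_tw\rangle=\langle v,w\rangle-\sum_{i,j\le t}\langle v,a_i\rangle(\boldsymbol G^{-1})_{ij}\langle a_j,w\rangle .
$$

For $i\le t$ we have $\langle F_t,a_i\rangle=y_i$ and $\langle\phi_x,a_i\rangle=k(x_i,x)/\lambda$. Also $\langle F_t,\phi_x\rangle=f(x)$. The definitions (3) therefore read

$$
\langle P_tF_t,P_t\phi_x\rangle=f(x)-\mu_t(x),\qquad \|P_t\phi_x\|^2=\sigma_t^2(x)/\lambda. \tag{4}
$$

Since $e_t$ is orthogonal to $a_1,\dots,a_{t-1}$, $\phi_{x_t}$ and $F_{t-1}$, we have the orthogonal sums

$$
v_t:=P_{t-1}a_t=P_{t-1}\phi_{x_t}+e_t,\qquad
w_t:=P_{t-1}F_t=P_{t-1}F_{t-1}+\eta_te_t .
$$

By (4) at time $t-1$, $\|v_t\|^2=q_t$ and $\langle v_t,w_t\rangle=\eta_t-g_t$.

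The $v_i$ are the unnormalized Gram–Schmidt vectors of the $a_i$. A Gram determinant is the product of their squared lengths, so $D_t=q_1\cdots q_t$. Moreover, $P_tF_t$ is $w_t$ with its component along $v_t$ removed, so

$$
\|P_tF_t\|^2=\|w_t\|^2-\frac{\langle v_t,w_t\rangle^2}{\|v_t\|^2}
=\|P_{t-1}F_{t-1}\|^2+\eta_t^2-\frac{(\eta_t-g_t)^2}{q_t}.
$$

As $\|F_0\|^2=b_0$, it follows that $\|P_tF_t\|^2=b_t$. Cauchy–Schwarz in (4) completes the proof. ∎

### A.2 Proof of Lemma 3.2

By Lemma 3.1, it suffices to show that, with probability at least $1-\zeta$, we have $b_t/\lambda\le\beta_{t+1}^2$ for all $t\ge0$. If $R=0$, the noise vanishes almost surely and $b_t\le\lambda B^2$. So let $R>0$, and define

$$
M_t:=D_t^{-1/2}\exp\Big(\frac{b_t-b_0}{2R^2}\Big),\qquad M_0=1 .
$$

Let $\nu_t$ be the normal law $\mathcal N\big(g_t,(q_t-1)R^2\big)$, which is $\mathcal F_{t-1}$-measurable. Its convolution with $\mathcal N(0,R^2)$ is $\mathcal N(g_t,q_tR^2)$. Evaluating the density of this convolution at $\eta_t$ gives

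$$
q_t^{-1/2}\,e^{-(\eta_t-g_t)^2/(2q_tR^2)}=\int e^{-(\eta_t-z)^2/(2R^2)}\,\nu_t(dz).
$$

Multiplying by $e^{\eta_t^2/(2R^2)}$ and using $D_t=q_tD_{t-1}$, we obtain

$$
\frac{M_t}{M_{t-1}}=\int\exp\Big(\frac{z\eta_t}{R^2}-\frac{z^2}{2R^2}\Big)\,\nu_t(dz).
$$

By (1) with $\theta=z/R^2$ and Tonelli's theorem, this ratio has mean at most $1$ given $\mathcal F_{t-1}$. Hence $M_t$ is a nonnegative supermartingale.

Ville's inequality [17] states that a nonnegative supermartingale with $M_0=1$ satisfies $\mathbb P(\sup_tM_t\ge1/\zeta)\le\zeta$. Outside that event, for all $t\ge0$,

$$
\frac{b_t}{\lambda}\le B^2+\frac{R^2}{\lambda}\big(\log D_t+2\log(1/\zeta)\big)\le\beta_{t+1}^2 ,
$$

where the last step uses $\bar\lambda\ge1$ and drops the cross term of the square. ∎

### A.3 Proof of Theorem 3.3

Work on $\mathcal E$ and write $s_t=\sigma_{t-1}(x_t)\in[0,1]$. Since every $q_t\ge1$, the sequence $\beta_t$ is nondecreasing. Thus $0\le\mathrm{ucb}_t(x_t)-f(x_t)\le2\beta_Ts_t$ for $t\le T$.

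Concavity of the logarithm gives $s_t^2\log(1+1/\lambda)\le\log q_t$, and Lemma 3.1 gives $\sum_{t\le T}\log q_t=\log D_T\le2\gamma_T$. By Cauchy–Schwarz, whatever the selection rule,

$$
\sum_{t=1}^T\big(\mathrm{ucb}_t(x_t)-f(x_t)\big)^+\le2\beta_T\sqrt{T\sum_{t=1}^Ts_t^2}\le C_\lambda\beta_T\sqrt{T\gamma_T}. \tag{5}
$$

**Robust Satisficing Regret Bound.** For every $x'$ we have $f(x')\ge f(\hat x)-B\,d(\hat x,x')\ge\tau-B\,d(\hat x,x')$, so $\kappa_\tau\le B$.

Because $\mathrm{ucb}_t\ge f$, every $c$ that is feasible in (2) for $(f,x)$ is feasible for $(\mathrm{ucb}_t,x)$. The selection rule then gives $\kappa(\mathrm{ucb}_t,\tilde x_t)\le\kappa_\tau$. Taking $x'=x_t$ in (2),

$$
\mathrm{ucb}_t(x_t)\ge\tau-\kappa_\tau\,d(\tilde x_t,x_t)\ge\tau-\kappa_\tau\epsilon_t. \tag{6}
$$

Hence $R_T^{rs}$ is at most the left side of (5).

**Lenient Regret Bound.** Comparing the two regrets term by term gives $R^l_T\le R_T^{rs}+\kappa_\tau\sum_{t\le T}\epsilon_t$, and we have shown that $\kappa_\tau\le B$. ∎

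### A.4 Proof of Proposition 3.4

Take $\mathcal X=\{-1,1\}$, $k(x,x')=xx'$, $B=\tau=1$, $\epsilon_t=0$ and $\eta_t=0$. Then (1) holds for every $R>0$, and $\gamma_T=\frac12\log(1+T/\lambda)$.

Both $f(x)=x$ and $f(x)=-x$ have norm $1$ and satisfy Assumption 2.1. The law of the first action does not depend on $f$. So for one of these two functions, $f(x_1)=-1$ with probability at least $1/2$. On this event, $R^l_1=R^{rs}_1=2$.

The proposed bound at $T=1$ is $C\beta_1\sqrt{\gamma_1}=2\beta_1C/C_\lambda$. Since $\beta_1\to1$ as $R\to0$, it is less than $2$ for small $R>0$. ∎

The failure of the constant $4$ is not confined to $T=1$. In this instance, for any fixed $T$ and $R$, we have $4\beta_T\sqrt{T\gamma_T}\to0$ as $\lambda\to\infty$, while both regrets are at least $2$ on the event above.

### A.5 Proof of Corollary 4.1

Work on $\mathcal E$. Since $\mathrm{ucb}_t\ge f$, every $c$ or $r$ that is feasible for $(f,x)$ is feasible for $(\mathrm{ucb}_t,x)$.

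For AdveRS-G this gives $\kappa_p(\mathrm{ucb}_t,\tilde x_t)\le\kappa_{\tau,p}$, and hence $\mathrm{ucb}_t(x_t)\ge\tau-[\kappa_{\tau,p}\epsilon_t]^p$.

For AdveRS-2 it gives $\epsilon(\mathrm{ucb}_t,\tilde x_t)\ge\epsilon_\tau\ge\epsilon_t$, and hence $\mathrm{ucb}_t(x_t)\ge\tau$.

In each case, use this inequality in place of (6) and apply (5). ∎
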